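\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbf{M}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Perron root modification and the spectra of\\ nonnegative symplectic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Brauer, the Perron root of a nonnegative matrix can be increased while nonnegativity and all other eigenvalues are kept. We prove the same for the Perron pair $\rho,1/\rho$ of an entrywise nonnegative symplectic matrix, although the known symplectic Rado updates may all destroy nonnegativity. From this we derive a symplectic counterpart of the Boyle--Handelman theorem, with roots of unity in place of zeros and without trace conditions. A real symplectic matrix becomes symplectically similar to an entrywise positive one, after suitable rotations of finite order are appended, if and only if it has a simple positive eigenvalue that exceeds all others in modulus. The number of rotations cannot be bounded in terms of the size of the matrix. Without appending eigenvalues, we determine the spectra of nonnegative symplectic $4\times4$ matrices and prove a symplectic Sule\u{\i}manova theorem.
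\end{abstract}

\section{Introduction}\label{sec:intro}

One of the oldest uses of eigenvalue modification is the nonnegative inverse eigenvalue problem, which asks for the lists of complex numbers that are spectra of entrywise nonnegative matrices \cite{survey}. Brauer \cite{brauer} observed that adding $xc^T$ to a matrix with eigenvector $x$ moves only the eigenvalue belonging to $x$. This fact and its extension to several eigenvectors, due to Rado, underlie many realizability criteria \cite{perfect,soto}. They start from the following consequence.

\begin{theorem}[Brauer]\label{thm:brauer}
If $\rho,\lambda_2,\ldots,\lambda_n$ is the spectrum of a nonnegative matrix with spectral radius $\rho$, then $\mu,\lambda_2,\ldots,\lambda_n$ is the spectrum of a nonnegative matrix for every $\mu>\rho$.
\end{theorem}

We are interested in matrices that are also \emph{symplectic}, that is,
\[
S^TJS=J,\qquad J=J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
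\]
Their eigenvalues come in pairs $\lambda,\lambda^{-1}$. Saltenberger \cite{salt} determined all symplectic Rado updates that move one such pair. If $X=[\,x_1\;x_2\,]$ consists of eigenvectors for $\lambda$ and $\lambda^{-1}$ with $x_1^TJx_2=1$, these updates have the form
\begin{equation}\label{eq:rado}
\hat S=S+XRX^TJ^TS,
\end{equation}
where the $2\times2$ matrix $R$ is subject to two scalar equations. It is natural to ask whether the original application of Brauer's theorem survives as well:
\begin{itemize}
\item[] \textit{Can the Perron pair $\rho,\rho^{-1}$ of a nonnegative symplectic matrix always be moved to $\mu,\mu^{-1}$, $\mu>\rho$, without losing either structure? And which spectra do nonnegative symplectic matrices have?}
\end{itemize}

For matrices without structure, the second question has a complete answer once zeros may be appended to the spectrum. Boyle and Handelman \cite{bh} proved that a self-conjugate list of nonzero numbers is the nonzero spectrum of a primitive matrix if and only if it has a simple, positive, strictly dominant element and its power sums satisfy $s_j\ge0$ and $s_j>0\Rightarrow s_{jl}>0$. They conjectured that the Jordan structure can be prescribed too; see \cite{bs}. A symplectic matrix is nonsingular, so zeros are not available to us. The closest symplectic result that we know is due to Ackermann \cite{ackermann}. It concerns the spectral radius only, and realizes some power of a suitable algebraic unit by a Perron--Frobenius integer symplectic matrix. The two questions above do not seem to have been considered.

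In Section~\ref{sec:brauer} we show that the updates \eqref{eq:rado} do not suffice for the first question, and we answer it affirmatively with a different update (Theorem~\ref{thm:sbrauer}). Section~\ref{sec:companion} introduces symplectic matrices of companion type. We use them in Section~\ref{sec:main} to prove our main result, Theorem~\ref{thm:main}: once suitable rotations of finite order may be appended, Perron's condition is the only obstruction to symplectic similarity with a positive matrix. No trace conditions appear, and the Jordan structure and sign characteristic are arbitrary. This determines which lists occur as the eigenvalues of modulus greater than one of nonnegative symplectic matrices of unrestricted size (Corollary~\ref{cor:expanding}). In Section~\ref{sec:fixed} we solve two cases of the problem in which the size is fixed.

\subsection{Notation}

All matrices are real. The inequalities $A\ge0$ and $A>0$, and the words nonnegative and positive, are meant entrywise. We write $\rho(A)$ for the spectral radius and use the Perron--Frobenius theory freely. In particular, a positive eigenvector of $A\ge0$ belongs to $\rho(A)$. A matrix satisfies the \emph{Perron condition} if it has an algebraically simple eigenvalue $\rho>0$ with $\rho>|\lambda|$ for all other eigenvalues $\lambda$. For a symplectic matrix this forces $\rho>1$, since the determinant is one.

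The group of symplectic matrices in $\MM_{2n}(\RR)$ is $\Sp_{2n}$, and $S\sim S'$ means $S'=WSW^{-1}$ with $W\in\Sp_{2n}$. For a subspace $L$, the complement $L^\perp$ is taken with respect to the form $u^TJv$, and $L$ is \emph{isotropic} if $L\subseteq L^\perp$. If $L$ is invariant under $S\in\Sp_{2n}$, then so is $L^\perp$. The symplectic direct sum is
\[
\begin{bmatrix}A&B\\C&D\end{bmatrix}\boxplus\begin{bmatrix}A'&B'\\C'&D'\end{bmatrix}
=\begin{bmatrix}A\oplus A'&B\oplus B'\\C\oplus C'&D\oplus D'\end{bmatrix}.
\]
We set $\Delta(\lambda)=\diag(\lambda,\lambda^{-1})$ and write $\Rot(\theta)\in\Sp_2$ for the rotation by $\theta$. A \emph{hyperbolic block} is a matrix $\diag(M,M^{-T})$, where $M$ has size one and eigenvalue $\lambda$, or size two and nonreal eigenvalues $\lambda,\bar\lambda$, and $|\lambda|>1$. Up to $\sim$ it is determined by its eigenvalues. Every \emph{semisimple} symplectic matrix, that is, one that is diagonalizable over $\CC$, is symplectically similar to a $\boxplus$-sum of rotations and hyperbolic blocks \cite{gutt,laub}. We call it \emph{elliptic} if only rotations occur.

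\section{Nonnegative Symplectic Eigenvalue Modification}\label{sec:brauer}

We first check that a new update is needed.

\begin{example}\label{ex:fail}
Let $\Sigma=\diag(1,-1,1)$ and
\[
M=\begin{bmatrix}1&1&1\\1&2&2\\1&2&3\end{bmatrix},\qquad
M'=\Sigma M^{-1}\Sigma=\begin{bmatrix}2&1&0\\1&2&1\\0&1&1\end{bmatrix}.
\]
We list the unit vectors of $\RR^6$ in the order $e_1,e_5,e_3,e_4,e_2,e_6$. In this order $J_6$ becomes $\left[\begin{smallmatrix}0&\Sigma\\-\Sigma&0\end{smallmatrix}\right]$, so $S=\diag(M,M')$ represents a nonnegative symplectic matrix. The Rayleigh quotient of $(1,1,1)$ gives $\rho:=\rho(M)\ge14/3$, and the row sums give $\rho(M')\le4$. Hence $\rho=\rho(S)$ is simple. If $v>0$ is the Perron vector of $M$ of length one, then $x_1=(v,0)$ and $x_2=(0,\Sigma v)$ are eigenvectors for $\rho$ and $\rho^{-1}$.

Suppose that an update \eqref{eq:rado} is nonnegative and moves $\rho^{\pm1}$ to $\mu^{\pm1}$, where $\mu>\rho$. Since $S$ is symmetric, the update can be written as $S+XYX^T$, and $\Delta(\rho)+Y$ has the eigenvalues $\mu^{\pm1}$. Its off-diagonal blocks are $y_{12}vv^T\Sigma$ and $y_{21}\Sigma vv^T$. They have entries of both signs unless $y_{12}=y_{21}=0$. This leaves two cases.

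If $y_{22}=\mu^{-1}-\rho^{-1}$, the $(1,3)$ entry of the second diagonal block is $y_{22}v_1v_3<0$. If $y_{11}=\mu^{-1}-\rho$, the first diagonal block has a positive eigenvector for $\mu^{-1}$, while its other eigenvalues are at least $1/4>\mu^{-1}$. This is impossible for a nonnegative matrix. Thus no choice of $R$ works, for any $\mu>\rho$.
\end{example}

Our update does not use the eigenvector for $\rho^{-1}$. Let $S\in\Sp_{2n}$, and let $X\in\MM_{2n\times k}(\RR)$ satisfy
\begin{equation}\label{eq:X}
SX=X\Lambda,\qquad X=\begin{bmatrix}P\\Q\end{bmatrix},\qquad P^TQ=I_k .
\end{equation}
Then $X$ has full rank, and its range $L$ is isotropic because $X^TJX=P^TQ-Q^TP=0$. For a symmetric $G\in\MM_k(\RR)$ put
\begin{equation}\label{eq:update}
Z=\begin{bmatrix}0&PGP^T\\QGQ^T&0\end{bmatrix},\qquad \hat S=e^ZS .
\end{equation}
The matrix $Z$ is Hamiltonian, so $\hat S$ is symplectic. From $ZX=XG$ we get $\hat SX=Xe^G\Lambda$. A vector $(u,v)\in L^\perp$ satisfies $P^Tv=Q^Tu$, so $Z$ maps it to $XGP^Tv\in L$. Hence $e^Z$ induces the identity on $L^\perp/L$. Finally, $\RR^{2n}/L^\perp$ is dual to $L$, so the eigenvalues on this quotient are the reciprocals of those on $L$. We have shown the following.

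\begin{lemma}\label{lem:update}
Under \eqref{eq:X}, the matrix $\hat S$ in \eqref{eq:update} is symplectic, satisfies $\hat SX=Xe^G\Lambda$, and induces the same map on $L^\perp/L$ as $S$. Its spectrum arises from that of $S$ by replacing the eigenvalues of $\Lambda^{\pm1}$ with those of $(e^G\Lambda)^{\pm1}$. If $S,X,G\ge0$, then $\hat S\ge0$.
\end{lemma}

For $k=1$ this is an explicit update of rank two.

\begin{corollary}\label{cor:ranktwo}
Let $S\in\Sp_{2n}$ be nonnegative with a positive eigenvector $x=(p,q)$, scaled so that $p^Tq=1$. Let $\mu>\rho=\rho(S)$ and $\tau=\log(\mu/\rho)$. Then
\begin{equation}\label{eq:ranktwo}
\hat S=S+\begin{bmatrix}(\cosh\tau-1)\,pq^T&(\sinh\tau)\,pp^T\\(\sinh\tau)\,qq^T&(\cosh\tau-1)\,qp^T\end{bmatrix}S
\end{equation}
is positive and symplectic. It has the eigenvalues of $S$, with one pair $\rho^{\pm1}$ replaced by $\mu^{\pm1}$. If $S$ satisfies the Perron condition and $S\sim\Delta(\rho)\boxplus S'$, then $\hat S\sim\Delta(\mu)\boxplus S'$.
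\end{corollary}

\begin{proof}
Take $X=x$ and $G=\tau$. Then $Z^3=\tau^2Z$, and summing the exponential series gives \eqref{eq:ranktwo}. The bracketed matrix is positive and $S$ has no zero column, so $\hat S>0$.

In the last assertion, $S$ and hence $\hat S$ act on the symplectic space $L^\perp/L$ as $S'$. So $\mu^{-1}$ is not an eigenvalue of $\hat S$ on $L^\perp$, and an eigenvector $y$ for $\mu^{-1}$ satisfies $x^TJy\ne0$. The plane spanned by $x$ and $y$ gives the summand $\Delta(\mu)$. Its complement is mapped isomorphically onto $L^\perp/L$ and gives the summand $S'$.
\end{proof}

\subsection{Reducible matrices}

A reducible matrix need not have a positive eigenvector. We first split it into parts that do.

\begin{lemma}\label{lem:split}
Every nonnegative $S\in\Sp_{2n}$ has the same spectrum as a sum $S_1\boxplus\cdots\boxplus S_l$ of nonnegative symplectic matrices, each of which has a positive eigenvector.
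\end{lemma}

\begin{proof}
We use induction on $n$. Call $e_i$ and $e_{n+i}$ partners. Among the nonzero invariant subspaces spanned by standard unit vectors, choose a minimal one, $E$. The matrix $M$ of $S$ on $E$ is irreducible, where a positive $1\times1$ matrix counts as irreducible. The subspace $E\cap E^\perp$ is also invariant and spanned by standard unit vectors, so it equals $0$ or $E$. In the first case $S=M\boxplus S_0$ after renumbering the pairs of partners, and induction applies to $S_0$.

In the second case put $E'=JE$ and $V=(E+E')^\perp$, so that $E^\perp=E\oplus V$. With respect to $E\oplus V\oplus E'$ the matrix $S$ is block upper triangular, with nonnegative diagonal blocks $M,S_0,M'$. The block $S_0$ represents $S$ on $E^\perp/E$. It is therefore symplectic, and induction applies to it. For $u\in E$ and $u'\in E'$ we have $(Mu)^TJ(M'u')=(Su)^TJ(Su')=u^TJu'$. So $\diag(M,M')$ is symplectic on $E\oplus E'$. Moreover, $M'$ agrees with $M^{-T}$ up to the signs of its entries, and is thus irreducible.

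It remains to treat $\diag(M,M')$. By symmetry assume $r:=\rho(M)\ge\rho(M')$, and let $v>0$ be a Perron vector of $M$. If $r=\rho(M')$, the two Perron vectors together form a positive eigenvector. Otherwise choose partners $e\in E$ and $e'\in E'$. The shear $I+e'e^T$ is nonnegative and symplectic. The product $(I+e'e^T)\diag(M,M')$ is block triangular with the same diagonal blocks, and it has the eigenvector
\[
\bigl(v,\;(rI-M')^{-1}e'e^TMv\bigr).
\]
This vector is positive because $(rI-M')^{-1}>0$.
\end{proof}

Next we join the parts. As in Fiedler's lemma for symmetric matrices \cite{fiedler}, two Perron vectors are coupled through a $2\times2$ matrix. Let $S_1,S_2\ge0$ be symplectic with positive eigenvectors for $r_1\ge r_2$, and let $\nu>r_1$. Extended by zeros and scaled, these vectors form a matrix $X\ge0$ that satisfies \eqref{eq:X} for $S_1\boxplus S_2$, with $\Lambda=\diag(r_1,r_2)$. Define $a,b>0$ and $G$ by
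\[
e^{2a}=\frac{\nu}{r_1},\qquad
\cosh b=\frac{(\nu+r_2)/\sqrt{\nu}}{(r_1+r_2)/\sqrt{r_1}},\qquad
G=\begin{bmatrix}a&b\\b&a\end{bmatrix}.
\]
This is possible since $s\mapsto(s+r_2)/\sqrt s$ is strictly increasing for $s\ge r_2$. The positive matrix $e^G\Lambda$ has determinant $\nu r_2$ and trace $\nu+r_2$, so its eigenvalues are $\nu$ and $r_2$. Let $c>0$ be its Perron vector. Lemma~\ref{lem:update} gives a nonnegative symplectic matrix with the positive eigenvector $Xc$, in whose spectrum only $r_1^{\pm1}$ has changed, to $\nu^{\pm1}$.

Now order the summands in Lemma~\ref{lem:split} by decreasing spectral radius and join them one after another, choosing each $\nu$ below a given $\mu>\rho(S)$. A final application of Corollary~\ref{cor:ranktwo} answers our first question.

\begin{theorem}\label{thm:sbrauer}
Let $S\in\Sp_{2n}$ be nonnegative with eigenvalues $\rho^{\pm1},\lambda_2^{\pm1},\ldots,\lambda_n^{\pm1}$, where $\rho=\rho(S)$. For every $\mu>\rho$ there is a positive matrix in $\Sp_{2n}$ with eigenvalues $\mu^{\pm1},\lambda_2^{\pm1},\ldots,\lambda_n^{\pm1}$.
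\end{theorem}

\section{Symplectic Companion Matrices}\label{sec:companion}

In the unstructured problem it is useful to encode large nonnegative matrices by small matrices of polynomials \cite{kor}. We set up a symplectic device of this kind.

Let $N\ge2$ and $T\in\Sp_{2k}$, and let $C_1,\ldots,C_{N-1}\in\MM_k(\RR)$ be symmetric. Write the vectors of $\RR^{2kN}$ as $(p_0,\ldots,p_{N-1},q_0,\ldots,q_{N-1})$ with $p_j,q_j\in\RR^k$. We define $\Gamma(T;C_1,\ldots,C_{N-1})$ in two steps. First replace the $q_j$ by
\[
\tilde q_0=q_0+\sum_{j=1}^{N-1}C_jp_j,\qquad \tilde q_j=q_j+C_jp_0\quad(1\le j\le N-1).
\]
Then move $(p_j,\tilde q_j)$ to position $j+1$ for $j\le N-2$, and put $T(p_{N-1},\tilde q_{N-1})$ in position $0$.

The first step is a shear by a symmetric matrix. The second is a cyclic shift combined with $T$. Hence $\Gamma\in\Sp_{2kN}$. If $T>0$ and all $C_j\ge0$, then $\Gamma\ge\Gamma(T;0,\ldots,0)$, so $\Gamma$ is nonnegative and irreducible.

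\begin{lemma}\label{lem:scalar}
Let $k=1$, $T=[t_{ij}]\in\Sp_2$ and $c(z)=\sum_{j=1}^{N-1}c_j(z^j+z^{-j})$.
\begin{enumerate}
\item[$(i)$] Every zero of $h(z)=z^N+z^{-N}-\tr T-t_{12}\,c(z)$ is an eigenvalue of $\Gamma(T;c_1,\ldots,c_{N-1})$.
\item[$(ii)$] We have $\Gamma(\Rot(N\theta);0,\ldots,0)\sim\Rot(\theta)\boxplus U$ with $U$ elliptic.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The matrix $T\left[\begin{smallmatrix}1&0\\c(z)&1\end{smallmatrix}\right]$ has determinant one and trace $\tr T+t_{12}c(z)$. If $h(z)=0$, it therefore has an eigenvector $(p_0,q_0)\in\CC^2$ for $z^N$. Put $p_j=z^{-j}p_0$ and $q_j=z^{-1}\tilde q_{j-1}$ for $j\ge1$. Then $z^j\tilde q_j=z^{j-1}\tilde q_{j-1}+c_jz^jp_0$, and so
\[
(p_{N-1},\tilde q_{N-1})=z^{1-N}\bigl(p_0,\,q_0+c(z)p_0\bigr).
\]
The image of this vector under $T$ is $z(p_0,q_0)$. Thus we have an eigenvector of $\Gamma$ for $z$.

$(ii)$ For $v\in\RR^2$ place $\Rot(-j\theta)v/\sqrt N$ in position $j$. This is a symplectic embedding of $\RR^2$ that intertwines $\Rot(\theta)$ and $\Gamma$. As $\Gamma$ is orthogonal, it is elliptic on the complement of the image.
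\end{proof}

One large companion matrix can absorb the negative entries of several others. The tool is an orthogonal matrix with a constant column, as used for doubly stochastic matrices in \cite{pm}.

\begin{lemma}\label{lem:mix}
For $i=1,\ldots,k$ let $\Gamma^{(i)}=\Gamma(T^{(i)};c^{(i)}_1,\ldots,c^{(i)}_{N-1})$ with $T^{(i)}\in\Sp_2$. Suppose that all entries of $T^{(1)}$ are at least $k$ and that all $c_j^{(1)}\ge0$. For $i\ge2$, suppose that the entries of $T^{(i)}$ lie in $[-1,1]$ and that $c^{(1)}_j\ge k|c^{(i)}_j|$ for all $j$. Then $\Gamma^{(1)}\boxplus\cdots\boxplus\Gamma^{(k)}$ is symplectically similar to an irreducible nonnegative matrix.
\end{lemma}

\begin{proof}
Let $O\in\MM_k(\RR)$ be orthogonal with first column $(1,\ldots,1)^T/\sqrt k$. Each row of $O$ without its first entry has squared length $1-1/k$. By the Cauchy--Schwarz inequality, every entry of $O\diag(\alpha_1,\ldots,\alpha_k)O^T$ is at least
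\begin{equation}\label{eq:mix}
\frac{\alpha_1}{k}-\Bigl(1-\frac1k\Bigr)\max_{i\ge2}|\alpha_i| .
\end{equation}
Collect the coordinates in position $j$ of the $k$ summands into vectors $p_j,q_j\in\RR^k$, and apply $O$ to each of them. This symplectic change of basis turns the sum into $\Gamma(T;C_1,\ldots,C_{N-1})$, where
\[
T=\diag(O,O)\bigl(T^{(1)}\boxplus\cdots\boxplus T^{(k)}\bigr)\diag(O,O)^T,\qquad
C_j=O\diag\bigl(c_j^{(1)},\ldots,c_j^{(k)}\bigr)O^T .
\]
By \eqref{eq:mix}, $T>0$ and $C_j\ge0$.
\end{proof}

\subsection{Placing the surplus eigenvalues on the unit circle}

A real Laurent polynomial $h$ is \emph{reciprocal} if $h(z)=h(1/z)$. We need reciprocal $h$ with a few prescribed zeros and all other zeros on the unit circle. The next lemma adapts Salem's construction \cite{salem}. A small correction makes the prescribed zeros exact, and the extra term $\kappa$ will provide the large trace of $T^{(1)}$.

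\begin{lemma}\label{lem:circle}
Let $F$ be a real polynomial with $F(0)=1$ whose zeros $w_1,\ldots,w_d$ in the open unit disk are simple. Let $\kappa$ be reciprocal with $|\kappa|<2|F|$ on the unit circle. For all large $N$ there is a real polynomial $F_N=F+\sum_{j=1}^d\varepsilon_jz^j$, with $\varepsilon_j=\varepsilon_j(N)\to0$ as $N\to\infty$, such that
\begin{equation}\label{eq:h}
h(z)=z^{-N}F_N(z)+z^NF_N(1/z)-\kappa(z)
\end{equation}
has $2N$ distinct zeros. They are $w_1^{\pm1},\ldots,w_d^{\pm1}$ and $2N-2d$ points of the unit circle.
\end{lemma}

\begin{proof}
The conditions $h(w_i)=0$ form the linear system
\[
\sum_{j=1}^d\bigl(w_i^j+w_i^{2N-j}\bigr)\varepsilon_j=w_i^N\kappa(w_i)-w_i^{2N}F(1/w_i),\qquad i=1,\ldots,d .
\]
Its matrix tends to the nonsingular matrix $[w_i^j]$, and its right-hand side tends to zero. For large $N$ it has a unique solution, which tends to zero. The solution is real because complex conjugation permutes the equations. As $h$ is reciprocal, it also vanishes at the $w_i^{-1}$.

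For large $N$ we still have $|\kappa|<2|F_N|$ on the circle, and $F_N$ has $d$ zeros in the disk by Rouch\'e's theorem. So $z^{-N}F_N(z)$ has winding number $d-N$ along the circle. Hence there are $2(N-d)$ points, in cyclic order, at which this function is real with alternating signs. On the circle, $h=2\operatorname{Re}(z^{-N}F_N)-\kappa$ is real, and it has the same signs at these points. This gives $2(N-d)$ distinct zeros on the circle. There are no further zeros, because $z^Nh$ is a polynomial of degree $2N$.
\end{proof}

Only the zeros of $F$ in the closed unit disk matter in Lemma~\ref{lem:circle}. We use the remaining freedom to make the coefficients of $F$ either small, or large and of one sign. Both constructions are modelled on the Weierstrass elementary factors.

\begin{lemma}\label{lem:poly}
Let $1<\sigma<\rho$ and $\beta=(\rho-\sigma)/(2\sigma)$.
\begin{enumerate}
\item[$(i)$] Let $\eta>0$, and let $f$ be a real polynomial with $f(0)=1$ and no zeros in $|z|\le1/\sigma$. There is a real polynomial $F=1-\sum_{j\ge1}a_jz^j$ with $|a_j|\le\eta\sigma^j$ that has the same zeros as $f$, with multiplicities, in the closed unit disk.
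\item[$(ii)$] Let $K>0$. For every sufficiently large $m$ there are a polynomial $F=1-\sum_{j\ge1}a_jz^j$ and a reciprocal $\kappa$ with the following properties. All $a_j\ge0$, and $a_j=\beta\sigma^j$ for $j\le m$. The polynomial $F$ has exactly one zero in the closed unit disk, which is simple and lies in $(1/\rho,1/\sigma)$. The coefficients of $\kappa$ are nonnegative, its constant term is $K$, and $|\kappa|<2|F|$ on the unit circle.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Choose a Taylor polynomial $g$ of $-\log f$, with $g(0)=0$, such that $|fe^g-1|<\eta$ for $|z|\le1/\sigma$. A Taylor polynomial $u$ of $e^g$ of high degree has no zeros in $|z|\le1$ and still satisfies $|fu-1|<\eta$ for $|z|\le1/\sigma$. Put $F=fu$ and apply Cauchy's estimates.

$(ii)$ Let $\rho_0=(\rho+\sigma)/2$ and
\[
\Phi(z)=(1-\rho_0z)\,e^{\gamma(z)},\qquad \gamma(z)=\sum_{j=1}^m\frac{\sigma^jz^j}{j}.
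\]
Up to degree $m$, the series of $\Phi$ agrees with $(1-\rho_0z)/(1-\sigma z)=1-\beta\sum_{j\ge1}\sigma^jz^j$. Differentiation gives
\[
\Phi'(z)=-\Bigl((\rho_0-\sigma)\sum_{j=0}^{m-1}\sigma^jz^j+\rho_0\sigma^mz^m\Bigr)e^{\gamma(z)} .
\]
So all nonconstant Taylor coefficients of $\Phi$ are nonpositive.

Now consider the triangle function $\psi(\theta)=2\pi mK\max\{1-m|\theta|,0\}$ on $[-\pi,\pi]$. Its mean is $K$. Its other Fourier coefficients are $K\bigl(\frac{2m}{j}\sin\frac{j}{2m}\bigr)^2$, so they are nonnegative and summable. For $|\theta|\le1/m$ and $j\le m$ we have $\cos j\theta>1/2$, and therefore
\[
|\Phi(e^{\mathrm i\theta})|\ge(\rho_0-1)\exp\bigl(\sigma^m/(2m)\bigr).
\]
For large $m$ this exceeds $2\pi mK$. For all other $\theta$ we have $\psi(\theta)=0<|\Phi(e^{\mathrm i\theta})|$. Hence $0\le\psi<2|\Phi|$ on the whole circle.

Fix such an $m$. Let $\kappa$ be a partial sum of the Fourier series of $\psi$, and let $F$ be a Taylor polynomial of $\Phi$. If both degrees are large, then $|\kappa|<2|F|$ by uniform convergence. By Rouch\'e's theorem $F$ then has a single zero in the closed unit disk, close to $1/\rho_0$. This zero is real because it is unique.
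\end{proof}

\section{Similarity to Positive Symplectic Matrices}\label{sec:main}

We can now prove the main result. The plan is to embed each block of the normal form in a companion matrix, to let the one for the Perron pair dominate the others, and to finish with the update \eqref{eq:ranktwo}.

\begin{theorem}\label{thm:main}
For $S\in\Sp_{2n}$ the following are equivalent.
\begin{enumerate}
\item[$(i)$] $S$ satisfies the Perron condition.
\item[$(ii)$] There is a matrix $U=\Rot(\theta_1)\boxplus\cdots\boxplus\Rot(\theta_l)$, with all $\theta_j\in\pi\mathbb{Q}$, such that $S\boxplus U$ is symplectically similar to a positive matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
If $(ii)$ holds, then $S\boxplus U$ satisfies the Perron condition. Its dominant eigenvalue exceeds one and so belongs to $S$. This gives $(i)$.

Assume $(i)$ and put $\rho=\rho(S)>1$. In Steps 1--3 we also assume that $S$ is semisimple. Then
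\[
S\sim\Delta(\rho)\boxplus S_2\boxplus\cdots\boxplus S_k,
\]
where each $S_i$ is a rotation or a hyperbolic block and $\rho(S_i)<\rho$. Fix $\sigma\in(1,\rho)$ with $\sigma>\rho(S_i)$ for all $i\ge2$, and let $\beta$ be as in Lemma~\ref{lem:poly}.

\emph{Step 1: the polynomials.} For each hyperbolic $S_i$ let $f_i(z)=\prod(1-\lambda z)$, where $\lambda$ runs through the one or two eigenvalues of $S_i$ with $|\lambda|>1$. Let $F^{(i)}$ be obtained from $f_i$ by Lemma~\ref{lem:poly}$(i)$ with $\eta=\beta/(2k^2)$. Then take $F^{(1)}$ and $\kappa$ from Lemma~\ref{lem:poly}$(ii)$, with $K=2k+2$ and with $m\ge2$ at least as large as the degrees of all these $F^{(i)}$. Denote the zero of $F^{(1)}$ in the unit disk by $1/\nu$, so that $\sigma<\nu<\rho$.

Apply Lemma~\ref{lem:circle}, with one common large $N$, to the pair $(F^{(1)},\kappa)$ and to the pairs $(F^{(i)},0)$. Write the results as
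\[
h^{(i)}(z)=z^N+z^{-N}-h_0^{(i)}-\sum_{j=1}^{N-1}h_j^{(i)}(z^j+z^{-j}).
\]
In \eqref{eq:h}, a term $-a_jz^j$ of $F_N$ contributes $a_j$ to $h_{N-j}$. For large $N$ these contributions do not overlap with those of $\kappa$. Before the corrections $\varepsilon_j$, the number $a_j$ equals $\beta\sigma^j$ for $F^{(1)}$ when $j\le m$. For the other $F^{(i)}$ it has modulus at most $\beta\sigma^j/(2k^2)$, and it vanishes when $j>m$. The corrections affect only $j\le2$ and tend to zero. So for large $N$, all $j\ge1$ and all hyperbolic $S_i$,
\begin{equation}\label{eq:dom}
h_0^{(1)}=2k+2,\qquad h_j^{(1)}\ge0,\qquad h_0^{(i)}=0,\qquad h_j^{(1)}\ge k^2|h_j^{(i)}| .
\end{equation}

\emph{Step 2: the companion matrices.} Define $\Gamma^{(1)},\ldots,\Gamma^{(k)}$ by the data
\begin{align*}
T^{(1)}&=\begin{bmatrix}k+1&k\\k+2&k+1\end{bmatrix}, & c_j^{(1)}&=h_j^{(1)}/k,\\
T^{(i)}&=J_2, & c_j^{(i)}&=h_j^{(i)} &&\text{if $S_i$ is hyperbolic},\\
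T^{(i)}&=S_i^N, & c_j^{(i)}&=0 &&\text{if $S_i$ is a rotation}.
\end{align*}
All $T^{(i)}$ have determinant one. In the first two cases, Lemma~\ref{lem:scalar}$(i)$ shows that the $2N$ distinct zeros of $h^{(i)}$ are the eigenvalues of $\Gamma^{(i)}$. In particular, $\Gamma^{(i)}$ is semisimple. Using Lemma~\ref{lem:scalar}$(ii)$ in the third case, we get
\[
\Gamma^{(1)}\sim\Delta(\nu)\boxplus U_1,\qquad \Gamma^{(i)}\sim S_i\boxplus U_i\quad(i\ge2),
\]
where each $U_i$ is a sum of rotations. Put $U_0=U_1\boxplus\cdots\boxplus U_k$.

\emph{Step 3: positivity.} By \eqref{eq:dom} and Lemma~\ref{lem:mix}, the matrix $\Delta(\nu)\boxplus S_2\boxplus\cdots\boxplus S_k\boxplus U_0$ is symplectically similar to an irreducible nonnegative matrix. The latter has a positive eigenvector, and it satisfies the Perron condition with spectral radius $\nu<\rho$. Corollary~\ref{cor:ranktwo} moves $\nu$ to $\rho$. Hence $S\boxplus U_0$ is symplectically similar to a positive matrix.

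\emph{Step 4: Jordan blocks and rational angles.} As in Minc's work on Jordan forms of positive matrices \cite{minc}, we use that positivity is an open condition. We need the standard fact that the closure of the symplectic similarity class of any $S\in\Sp_{2n}$ contains a semisimple matrix $S_\infty$, and we recall its proof.

Let $L$ be a minimal nonzero invariant subspace. The restriction $M$ of $S$ to $L$ is semisimple. If $L\cap L^\perp=0$, then $S\sim M\boxplus S_0$. Otherwise $L$ is isotropic. In that case choose an isotropic complement $L'$ of $L^\perp$ and put $V=(L+L')^\perp$. With respect to $L\oplus V\oplus L'$, the matrix $S$ is block upper triangular and $D_t=\diag(tI,I,t^{-1}I)$ is symplectic. As $t\to0$, the matrices $D_tSD_t^{-1}$ tend to one that is symplectically similar to $\diag(M,M^{-T})\boxplus S_0$. In both cases induction applies to $S_0$.

The matrix $S_\infty$ has the eigenvalues of $S$. By Steps 1--3 there are a sum of rotations $U_0$ and a symplectic $W$ with $W(S_\infty\boxplus U_0)W^{-1}>0$. This inequality persists if we replace $S_\infty$ by a nearby matrix symplectically similar to $S$, and the angles of $U_0$ by nearby elements of $\pi\mathbb{Q}$.
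\end{proof}

Since the similarity in Theorem~\ref{thm:main} is real and symplectic, the positive matrix contains all Jordan blocks of $S$ together with their sign characteristic.

\subsection{The eigenvalues outside the unit circle}

The \emph{expanding spectrum} of a matrix is the list of its eigenvalues of modulus greater than one, with multiplicities. For a symplectic matrix it determines all eigenvalues off the unit circle. A nonempty list is a \emph{Frobenius list of period} $p\ge1$ if it is invariant under complex conjugation and under multiplication by $\zeta=e^{2\pi\mathrm i/p}$, and if its elements of maximal modulus $\rho$ are $\rho,\rho\zeta,\ldots,\rho\zeta^{p-1}$, each occurring once.

\begin{corollary}\label{cor:expanding}
Let $\Lambda$ be a nonempty finite list of complex numbers of modulus greater than one.
\begin{enumerate}
\item[$(i)$] $\Lambda$ is the expanding spectrum of a positive symplectic matrix of some size if and only if it is a Frobenius list of period one.
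\item[$(ii)$] $\Lambda$ is the expanding spectrum of a nonnegative symplectic matrix of some size if and only if it can be partitioned into Frobenius lists.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from the Perron--Frobenius theorem, applied in $(ii)$ to the irreducible diagonal blocks. For sufficiency in $(i)$, take a real matrix $M$ with spectrum $\Lambda$ and apply Theorem~\ref{thm:main} to $\diag(M,M^{-T})$.

In $(ii)$, by forming $\boxplus$-sums, it suffices to treat one Frobenius list of period $p\ge2$. Split it into orbits $\lambda,\lambda\zeta,\ldots,\lambda\zeta^{p-1}$ and replace each orbit by the single number $\lambda^p$. By $(i)$, the resulting list is the expanding spectrum of a positive symplectic matrix $T$. For $N=p$, the nonnegative matrix $\Gamma(T;0,\ldots,0)$ has characteristic polynomial $\det(z^pI-T)$, and so its expanding spectrum is $\Lambda$.
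\end{proof}

\begin{remark}
Two natural strengthenings of Theorem~\ref{thm:main} are false.
\begin{enumerate}
\item[(a)] The number $l$ of rotations cannot be bounded in terms of $n$. Positivity requires $2l>-\tr S$. For $S=\Delta(\rho)\boxplus\Delta(1-\rho)\boxplus\Delta(1-\rho)$ with $\rho>2$ the Perron condition holds, and $\tr S\to-\infty$ as $\rho\to\infty$.
\item[(b)] One cannot always take $U$ to be an identity matrix. Every $A\ge0$ satisfies $\tr\bigl((A-I)^2\bigr)\ge0$. For $\Delta(3/2)\boxplus\Rot(\pi/3)\boxplus I_{2l}$ this trace is $\frac14+\frac19-1<0$, whatever $l$ is.
\end{enumerate}
Note also that Theorem~\ref{thm:main} does not imply the theorem of Boyle and Handelman. Appended roots of unity change the power sums of a list, whereas appended zeros do not.
\end{remark}

\section{Matrices of Fixed Size}\label{sec:fixed}

We now ask for realizations without additional eigenvalues. A symplectic spectrum is described by the numbers $t_j=\lambda_j+\lambda_j^{-1}$, and its characteristic polynomial is $\prod_j(z^2-t_jz+1)$. Let $H\in\MM_n(\RR)$ be symmetric with eigenvalues $t_1,\ldots,t_n$, and put
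\begin{equation}\label{eq:SH}
S_H=\begin{bmatrix}H/2&I\\H^2/4-I&H/2\end{bmatrix}.
\end{equation}
An orthogonal diagonalization of $H$ turns $S_H$ into a $\boxplus$-sum of $2\times2$ matrices with determinant one and traces $t_j$. So $S_H$ is symplectic and has the characteristic polynomial above. It is nonnegative if $H\ge0$ and all diagonal entries of $H^2$ are at least $4$.

The last condition is automatic if all $|t_j|\ge2$. Moreover, Fiedler \cite{fiedler} proved that real numbers $t_1\ge0\ge t_2,\ldots,t_n$ with nonnegative sum are the eigenvalues of a symmetric nonnegative matrix. Since a nonnegative matrix has nonnegative trace, we obtain a symplectic version of Sule\u{\i}manova's theorem.

\begin{theorem}\label{thm:sul}
Let $\lambda_1\ge1$ and $\lambda_2,\ldots,\lambda_n<0$. There is a nonnegative matrix in $\Sp_{2n}$ with eigenvalues $\lambda_1^{\pm1},\ldots,\lambda_n^{\pm1}$ if and only if $\sum_j(\lambda_j+\lambda_j^{-1})\ge0$.
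\end{theorem}

For $n=2$ the matrices \eqref{eq:SH} give all possible spectra.

\begin{theorem}\label{thm:four}
Let $t_1,t_2\in\CC$. The polynomial $(z^2-t_1z+1)(z^2-t_2z+1)$ is the characteristic polynomial of a nonnegative matrix in $\Sp_4$ if and only if
\[
t_1,t_2\in\RR,\qquad t_1+t_2\ge0,\qquad t_1^2+t_2^2\ge8 .
\]
\end{theorem}

\begin{proof}
Suppose that the conditions hold, with $t_1\ge t_2$. The matrix
\[
H=\frac12\begin{bmatrix}t_1+t_2&t_1-t_2\\t_1-t_2&t_1+t_2\end{bmatrix}
\]
is nonnegative with eigenvalues $t_1,t_2$. The diagonal entries of $H^2$ equal $(t_1^2+t_2^2)/2\ge4$. Hence $S_H\ge0$.

Conversely, let $S=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]\in\Sp_4$ be nonnegative. One of the $t_j$ equals $\rho(S)+\rho(S)^{-1}$, and $t_1+t_2=\tr S\ge0$. So both are real. As $\tr S^2=t_1^2+t_2^2-4$, it remains to show that $\tr S^2\ge4$.

Since $S$ and $S^T$ are symplectic, $A^TD=I+C^TB\ge I$ and $AD^T=I+BC^T\ge I$. The diagonal entries of these inequalities say that all row and column sums of the matrix with entries $g_{ij}=a_{ij}d_{ij}$ are at least one. With $s=\min\{g_{11},g_{22},1\}$ we get $g_{12},g_{21}\ge1-s$. The inequality of arithmetic and geometric means now gives
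\begin{align*}
\tr S^2\ge\tr A^2+\tr D^2
&=a_{11}^2+d_{11}^2+a_{22}^2+d_{22}^2+2(a_{12}a_{21}+d_{12}d_{21})\\
&\ge2g_{11}+2g_{22}+4\sqrt{g_{12}g_{21}}\ \ge\ 4s+4(1-s)=4 .\qedhere
\end{align*}
\end{proof}

\begin{example}
The list $1,1,e^{2\pi\mathrm i/3},e^{-2\pi\mathrm i/3}$ is the spectrum of a $4\times4$ permutation matrix, and also of the symplectic matrix $I_2\boxplus\Rot(2\pi/3)$. Here $t_1^2+t_2^2=5$, so no matrix with this spectrum is nonnegative and symplectic at the same time.
\end{example}

\section{Summary}

The Perron pair of a nonnegative symplectic matrix can always be moved outwards with both structures and all other eigenvalues preserved, although Rado updates along its two eigenvectors may fail to do so. When suitable rotations of finite order may be appended, the Perron condition alone decides whether a real symplectic matrix is symplectically similar to a positive one. This determines the expanding spectra of nonnegative symplectic matrices of unrestricted size. For fixed size there are further restrictions, which we determined for $4\times4$ matrices and for spectra of Sule\u{\i}manova type. We have not estimated the smallest number of rotations needed in Theorem~\ref{thm:main} from above, and we leave the general problem for fixed $n\ge3$ open.

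\end{document}
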